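# Anything Goes for Markovian Bang-Bang Nash Equilibria of a Nonzero-sum Stochastic Differential Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-player game of Hamadène and Mu, in which a one-dimensional diffusion has drift $f+u+v$ and the payoffs are terminal. We take $f$ bounded and Borel. For every $\varepsilon>0$ we construct a single pair of smooth compactly supported payoffs whose strict bang-bang Markovian Nash equilibria are $\varepsilon$-dense, in a metric for the weak-∗ topology, in the set of all feedback pairs. We also show that every bounded Lipschitz pair of payoffs is a uniform limit of pairs whose Markovian equilibria form an infinite-dimensional set, and for which the approximating scheme of Hamadène and Mu diverges. The main tool is a cascade in which the players pass a sign to each other from arbitrarily small scales.

## 1. Introduction

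Two players $\pi_1$ and $\pi_2$ choose adapted controls $u$ and $v$, with values in $U=[0,1]$ and $V=[-1,1]$. The state and the payoffs are
$$dX_s=(f(s,X_s)+u_s+v_s)\,ds+dB_s,\qquad J_i(u,v)=\mathbf E[g_i(X_T)].\tag{1.1}$$
A Nash equilibrium point (NEP) is a pair of controls from which neither player gains by deviating alone.

Hamadène and Mu [9] proved that a NEP exists. They solve a two-dimensional backward stochastic differential equation (BSDE) with discontinuous generator, and their solution is Markovian: $Y^i_s$ is a function of $(s,X_s)$. Player $\pi_i$ uses her largest control when $Z^i>0$ and her smallest when $Z^i<0$. Two auxiliary processes break the ties on $\{Z^i=0\}$.

We ask how much such a solution determines. *If ties occur only on a null set, is the Markovian equilibrium unique? If not, how different can the Markovian equilibria of one game be?*

Uniqueness looks plausible, since the noise is nondegenerate and the value functions solve a parabolic system with bounded drift. Nevertheless, for every bounded Borel $f$ we prove the following.

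- Given a grid of space-time rectangles that are short enough in time, there is one pair $g_1,g_2\in C_c^\infty(\mathbb R)$ for which *every* assignment of corners of $U\times V$ to the rectangles is played by some strict Markovian NEP (Theorem 2.4).
- Hence the Markovian equilibria of one game can be $\varepsilon$-dense, in the weak-∗ sense, among all feedback pairs (Corollary 2.5). For nonconstant payoffs they are never dense.
- A uniformly dense set of bounded Lipschitz payoff pairs has an infinite-dimensional set of Markovian equilibria. For these pairs the approximating scheme of [9] diverges, so the passage to a subsequence in [9] cannot be avoided (Theorem 2.6).

Our payoffs have infinitely many local extrema. We make no claim about analytic or general piecewise monotone payoffs.

Existence for games with discontinuous feedbacks is also treated in [12, 10, 8]. For the deterministic game on the line, [2] obtains uniqueness within a selected class of feedback equilibria. Multiple equilibria of stochastic games are described through set values in [6, 13], where path-dependent controls are essential. The closest non-uniqueness result we know is that of Wang [15]. It concerns the drift $u+v$ with quadratic costs and terminal payoffs that may depend on the whole path. Here both the data and the equilibria are Markovian.

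The main difficulty is that a bounded drift is a small perturbation of the heat equation at small scales. We overcome it with two observations. First, a bang-bang player reacts with full force to an arbitrarily weak incentive. Second, when a small piece of her payoff has almost zero integral, the opponent's control decides the sign of what remains of it after diffusion. So a sign can be passed back and forth between the players through infinitely many scales.

Non-uniqueness by a consistent choice along lacunary scales appears, with a different interaction, in the work of Coiculescu and Palasek [3] on the Navier–Stokes equations. We combine our cascade with the Lax–Malgrange duality proof of Runge's theorem; see [4] for parabolic versions. The title alludes to the Sonnenschein–Mantel–Debreu theorem.

The paper is organized as follows. Subsections 2.1 and 2.2 describe the game and its feedbacks. Subsection 2.3 states the results, and Subsection 2.4 contains the proofs. Section 3 discusses extensions and limits.

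## 2. Markovian equilibria of the bang-bang game

### 2.1. Statement of the problem

Fix $T>0$ and $x_0\in\mathbb R$. Throughout, **$f$ is bounded and Borel, and $g=(g_1,g_2)$ is bounded and Lipschitz.**

We use the weak formulation of [9]. Let $B$ be a Brownian motion under $\mathbf P$, and let $X=x_0+B$. Admissible controls are progressively measurable for the completed filtration of $B$. Let $\mathbf P^{u,v}$ be the Girsanov measure under which $X$ has drift $f+u+v$, and set $J_i(u,v)=\mathbf E^{u,v}[g_i(X_T)]$.

A NEP is *strict* if every unilateral deviation on a set of positive $ds\otimes d\mathbf P$ measure strictly lowers the payoff of the deviating player.

### 2.2. Bang-bang type feedbacks

From now on $t$ denotes the time remaining. We centre the control sets by putting
$$D=(0,T)\times\mathbb R,\quad c_1=\tfrac12,\quad c_2=1,\quad F(t,x)=f(T-t,x)+\tfrac12,\quad M=\|f\|_\infty+2.$$
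Let $\mathbb A$ be the set of pairs $\alpha=(\alpha^1,\alpha^2)\in L^\infty(D)^2$ with $|\alpha^i|\le c_i$. It is convex, and compact and metrizable for the weak-∗ topology. We fix a metric for this topology.

A feedback pair $\alpha\in\mathbb A$ generates the controls and the drift
$$u_s=\tfrac12+\alpha^1(T-s,X_s),\qquad v_s=\alpha^2(T-s,X_s),\qquad b_\alpha=F+\alpha^1+\alpha^2 .$$
It is *bang-bang* if $|\alpha^i|=c_i$ a.e. for both $i$. It is a *Markovian NEP* if $(u,v)$ is a NEP against all admissible deviations, including path-dependent ones. We write $\mathcal E(g)\subset\mathbb A$ for the set of Markovian NEPs.

By a *drift* we mean a Borel function $b$ on $D$ with $|b|\le M$, extended by zero to $\mathbb R^2$. Consider
$$\partial_t\eta=\tfrac12\partial_{xx}\eta+b\,\partial_x\eta .\tag{2.1}$$
Solutions are understood in $W^{1,2}_{p,\rm loc}$ for all $p<\infty$. We write $G^b(t,x;s,y)$ for the fundamental solution, $S^b_{t,s}$ for the solution operator, and $S^b_t=S^b_{t,0}$. Finally, $p_t$ is the centred Gaussian density of variance $t$.

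### 2.3. Main results

We begin with a characterization of $\mathcal E(g)$.

**Proposition 2.1.** *Let $\alpha\in\mathbb A$ and $\eta^i(t,\cdot)=S^{b_\alpha}_tg_i$.*

*(i) $\alpha\in\mathcal E(g)$ if and only if*
$$\alpha^i\,\partial_x\eta^i=c_i|\partial_x\eta^i|\quad\text{a.e. in }D,\qquad i=1,2.\tag{2.2}$$

*(ii) If $\alpha_n\in\mathcal E(g^n)$, $\alpha_n\to\alpha$ and $g^n\to g$ uniformly, then $\alpha\in\mathcal E(g)$. In particular $\mathcal E(g)$ is compact.*

*(iii) If $g_1$ and $g_2$ are nonconstant, then $\partial_x\eta^i\neq0$ a.e., and every Markovian NEP is strict and bang-bang.*

Under (2.2), the processes $Y^i_s=\eta^i(T-s,X_s)$ and $Z^i_s=\partial_x\eta^i(T-s,X_s)$ solve the BSDE of [9]. By (iii), its tie-breaking processes play no role in what follows.

We now define the payoffs. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi(x)=-x/4$ on $[-1,1]$, and $\rho\in C_c^\infty(1,2)$ with $\int\rho=1$. Put
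$$W(s,y)=(p_s*\chi'''')(y),\qquad r_k=2^{-3^k},\qquad A_k=r_k^{\,k}.$$
The function $W$ is integrable on $(0,\infty)\times\mathbb R$; see (2.10). Note that $r_{k+1}=r_k^3$.

Choose a site $a\in\mathbb R$, a first level $N\ge2$ and a first owner $o(N)\in\{1,2\}$. Let the owners alternate: $o(k+1)=3-o(k)$. For $k\ge N$ define
$$m_k(b)=\int_0^{T/r_k^2}\!\!\int_{\mathbb R} b(r_k^2s,a+r_ky)\,W(s,y)\,dy\,ds,$$
$$\beta_k=-m_k(F)-c_{o(k)}\|W\|_1+\tfrac{(-1)^k}4,\qquad Q_k(b)=m_k(b)+\beta_k,\tag{2.3}$$
$$P_k(x)=r_k^{-2}\chi'''\Big(\frac{x-a}{r_k}\Big)+\beta_k\,r_k^{-1}\rho\Big(\frac{x-a}{r_k}\Big).$$
We call $P_k$ a *packet* and $Q_k(b)$ its *charge*. The charge is weak-∗ continuous in $b$. We shall see that, at times $t\ge r_k$, the packet evolves like the point mass $Q_k(b)\delta_a$.

The packet is nonzero and supported in $\{r_k\le|x-a|\le2r_k\}$. It satisfies
$$\|P_k\|_1\le Cr_k^{-1},\qquad \|P_k\|_{C^m}\le C_mr_k^{-2-m},\qquad \sum_{l>k}A_l\|P_l\|_1\le CA_k^3 .\tag{2.4}$$
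The associated *chain* is the pair of $C_c^\infty$ functions
$$h_i=\sum_{k\ge N,\ o(k)=i}A_kP_k,\qquad i=1,2 .$$
We say that $g$ *carries* this chain if both functions $g_i-h_i$ are constant on the interval $\{|x-a|<r_{N-1}\}$, which we call the *base* of the chain. In that case both $g_i$ are nonconstant.

The next proposition says that the first charge of a chain is a free parameter of the equilibrium.

**Proposition 2.2.** *For every $L$ there is $N_0=N_0(L,M,T)$ with the following property. Suppose that $\|g_i\|_\infty\le L$, and that $g$ carries chains at the sites $a$ of a finite set $\Sigma$, with disjoint bases and first levels $N_a\ge N_0$. Let $\mathbf Q_a(\alpha)$ be the charge $Q_{N_a}(b_\alpha)$ of the chain at $a$. Then for every continuous map $q:\mathbb A\to[-\frac18,\frac18]^\Sigma$ there is $\alpha\in\mathcal E(g)$ such that*
$$\mathbf Q_a(\alpha)=q_a(\alpha)\qquad\text{for all }a\in\Sigma .$$

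Point masses, in turn, can produce any pattern of incentives. A *grid* consists of a finite family $\mathcal I$ of disjoint compact intervals in $(0,T)$ and a finite family $\mathcal J$ of disjoint compact intervals in $\mathbb R$. Its *cells* are the rectangles $I\times J$ with $I\in\mathcal I$ and $J\in\mathcal J$, and $K$ denotes their union. A *pattern* is a function $\sigma:K\to\{-1,1\}$ that is constant on each cell.

**Proposition 2.3.** *For every $\mathcal J$ there is $\delta=\delta(\mathcal J,M,T)>0$ with the following property. Suppose that all intervals of $\mathcal I$ have length at most $\delta$. Let $O$ be a nonempty open interval and $O'$ a dense subset of $O$. Then there are a finite set $\Sigma\subset O'$, a number $\gamma>0$ and, for each pattern $\sigma$, a continuous map $q^\sigma:\mathbb A\to[-\frac18,\frac18]^\Sigma$ such that*
$$\sigma(t,x)\sum_{a\in\Sigma}q_a^\sigma(\alpha)\,\partial_xG^{b_\alpha}(t,x;0,a)\ge\gamma\qquad\text{for all }(t,x)\in K,\ \alpha\in\mathbb A .\tag{2.5}$$

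We call a grid *thin* if its time intervals have length at most this $\delta$. There is no restriction on their number or on the gaps between them. Our main result is the following.

**Theorem 2.4.** *For every thin grid and every nonempty open interval $O$, there are nonconstant $g_1,g_2\in C_c^\infty(O)$ with the following property. For every pair of patterns $(\sigma^1,\sigma^2)$, the game has a strict bang-bang Markovian NEP $\alpha$ with*
$$\alpha^i=c_i\sigma^i\quad\text{a.e. on }K,\qquad i=1,2 .$$

For a bounded Lipschitz function $\varphi$, put
$$R_\varphi(\alpha^2)=\max_{\alpha^1}\,(S_T^{b_\alpha}\varphi)(x_0).$$
This is the best-reply payoff of $\pi_1$ against $\alpha^2$ when her terminal payoff is $\varphi$. By (L2) below it is continuous in $\alpha^2$. Its range $\mathcal R(\varphi)$ is therefore the interval from her min-max value over feedbacks to her value when $\pi_2$ cooperates fully.

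**Corollary 2.5.** *Let $\varepsilon>0$.*

*(i) There are nonconstant $g_1,g_2\in C_c^\infty(\mathbb R)$ such that $\mathcal E(g)$ is $\varepsilon$-dense in $\mathbb A$.*

*(ii) For every bounded Lipschitz $\varphi$ there are nonconstant $g_1,g_2$, with $\|g_1-\varphi\|_\infty<\varepsilon$ and $g_2\in C_c^\infty(\mathbb R)$, such that the set of payoffs of $\pi_1$ over $\mathcal E(g)$ is within Hausdorff distance $\varepsilon$ of $\mathcal R(\varphi)$.*

In (i), "$\varepsilon$-dense" cannot be improved to "dense". Indeed, by Proposition 2.1, $\mathcal E(g)$ is closed and contains only bang-bang pairs.

Finally, we recall the approximating scheme of [9]. Let $\Phi_n$ be the truncation to $[-n,n]$, and put $\bar u^n(z)=\min\{1,(1+nz)^+\}$ and $\bar v^n(z)=\Phi_1(nz)$. The scheme is the Lipschitz BSDE with terminal value $g(X_T)$ and generators
$$\begin{aligned}H_1^n&=\Phi_n(z_1)\Phi_n(f)+\Phi_n(z_1^+)+\Phi_n(z_1)\bar v^n(z_2),\\ H_2^n&=\Phi_n(z_2)\Phi_n(f)+\Phi_n(|z_2|)+\Phi_n(z_2)\bar u^n(z_1).\end{aligned}$$
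We write its solution as $Y_s^{i,n}=\eta^{i,n}(T-s,X_s)$.

**Theorem 2.6.** *Let $g^0$ be a bounded Lipschitz pair that is constant on a nonempty open interval $O$. There is $h\in C_c^\infty(O)^2$, arbitrarily small in any given $C^m$ norm, such that for $g=g^0+h$:*

*(i) $\mathcal E(g)$ has infinite topological dimension and consists of strict bang-bang equilibria;*

*(ii) the sequence $(\eta^{1,n},\eta^{2,n})$ does not converge pointwise on $D$.*

*In particular, the pairs satisfying (i) and (ii) are uniformly dense among bounded Lipschitz pairs.*

### 2.4. Proofs

#### 2.4.1. Pre-results

Constants never depend on the particular drift. We use four facts about (2.1).

**(L1) Kernel bounds.** For $0<t-s\le T+1$ and $m=0,1$,
$$\begin{aligned}\big|\partial_x^m\big(G^b(t,x;s,y)-p_{t-s}(x-y)\big)\big|&\le C(t-s)^{(1-m)/2}\,p_{2(t-s)}(x-y),\\ |\partial_x^mG^b(t,x;s,y)|&\le C(t-s)^{-m/2}\,p_{2(t-s)}(x-y).\end{aligned}$$
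These follow by iterating the Volterra equation
$$G^b(t,x;s,y)=p_{t-s}(x-y)+\int_s^t\!\!\int p_{t-t'}(x-z)\,b(t',z)\,\partial_zG^b(t',z;s,y)\,dz\,dt',$$
using $p_t\le Cp_{2t}$ and $|p_t'|\le Ct^{-1/2}p_{2t}$. The operator $S^b_{t,s}$ is Markov, and in particular preserves constants. Hence
$$\|\partial_xS^b_{t,s}\phi\|_\infty\le C(t-s)^{-1}\|\phi\|_1,\qquad \|\partial_xS^b_{t,s}\phi\|_\infty\le C\|\phi'\|_\infty .\tag{2.6}$$

**(L2) Compactness and continuity.** Consider a locally bounded sequence of solutions with uniformly bounded drifts. By the interior $W^{1,2}_p$ estimates, it has a subsequence that converges locally uniformly, together with its $x$-derivatives.

Suppose that $b_n\to b$ weak-∗ and that $\phi_n\to\phi$ uniformly, with $\phi$ bounded. Then $G^{b_n}(\cdot\,;s,y)\to G^b(\cdot\,;s,y)$ and $S^{b_n}_{t,s}\phi_n\to S^b_{t,s}\phi$ in this sense on $\{t>s\}$. Indeed, (L1) lets us pass to the limit in the Volterra equation, whose solution is unique.

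**(L3) Spatial unique continuation** [1]. Let $\eta$ solve (2.1) in an open strip around $\{t_0\}\times\mathbb R$. If $\eta(t_0,\cdot)$ vanishes to infinite order at one point, then $\eta(t_0,\cdot)\equiv0$.

**(L4) Backward uniqueness on a half-line** [5]. Let $H$ be a closed half-line, and let $\eta$ be a bounded solution of (2.1) near $[t_1,t_2]\times H$. If $\eta(t_2,\cdot)=0$ on $H$, then $\eta=0$ on $[t_1,t_2]\times H$. No boundary condition is required. This is the half-space theorem of [5], applied to a function of one space variable.

Let $\widehat G^b(s,y;t,x)\ge0$, for $s<t$, be the fundamental solution of
$$\partial_s\psi+\tfrac12\partial_{yy}\psi-b\,\partial_y\psi=0 .\tag{2.7}$$
After time reversal this equation has the form (2.1), so (L1)–(L4) apply to it. For bounded Lipschitz $\phi$,
$$\partial_xS^b_{t,s}\phi(x)=\int\widehat G^b(s,y;t,x)\,\phi'(y)\,dy.\tag{2.8}$$
For smooth $b$ this holds because $w=\partial_x\eta$ solves $\partial_tw=\frac12\partial_{xx}w+\partial_x(bw)$, whose adjoint is (2.7). The general case follows by mollification and (L2).

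The density-point argument in the next lemma goes back to [7] in the elliptic case.

**Lemma 2.7.** *If $\phi$ is bounded, Lipschitz and nonconstant, then $\partial_xS^b_t\phi\ne0$ a.e. in $D$, for every drift $b$.*

*Proof.* Put $\eta=S^b_t\phi$ and suppose that $\{\partial_x\eta=0\}$ has positive measure. Then this set has a point of density $(t_0,x_0)\in D$ with respect to the cylinders $\{|t-t_0|<r^2,\ |x-x_0|<r\}$. Let $\omega(r)$ be the oscillation of $\eta$ on such a cylinder.

Take any $r_n\to0$ with $\omega(r_n)>0$. The functions
$$\frac{\eta(t_0+r_n^2s,\,x_0+r_ny)-\eta(t_0,x_0)}{\omega(r_n)}$$
are bounded by $1$ on the unit cylinder. They solve (2.1) with drifts tending to $0$, and their $y$-derivatives tend to $0$ in measure. By (L2), every limit is a solution of the heat equation that does not depend on $y$, hence a constant. Thus $\omega(r_n/2)/\omega(r_n)\to0$.

It follows that $\omega(r)=O(r^m)$ for every $m$. By (L3), $\eta(t_0,\cdot)$ is constant. By (L4), $\eta$ is constant for $0<t\le t_0$. So $\phi$ is constant, a contradiction. ∎

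#### 2.4.2. Proof of Proposition 2.1

Let $(u,v)$ be generated by $\alpha$, and let $u'$ be admissible. By (2.6), $\partial_x\eta^1$ is bounded. The Itô–Krylov formula gives $J_1(u,v)=\eta^1(T,x_0)$ and
$$J_1(u',v)-J_1(u,v)=\mathbf E^{u',v}\int_0^T(u'_s-u_s)\,\partial_x\eta^1(T-s,X_s)\,ds.\tag{2.9}$$
If (2.2) holds for $i=1$, the integrand is nonpositive.

If it fails, take $u'_s=\frac12+\frac12\operatorname{sgn}\partial_x\eta^1(T-s,X_s)$. The integrand is then nonnegative. It is positive on a set of positive measure, because $X_s$ has a positive density. The same argument applies to $\pi_2$, which proves (i).

For (ii), the gradients converge locally uniformly by (L2), so (2.2) passes to the weak-∗ limit. Statement (iii) follows from Lemma 2.7, (2.2) and (2.9). ∎

#### 2.4.3. Proof of Proposition 2.2

We first study one chain, and translate its site to $a=0$. Moving the derivatives onto $p_s$ when $s\ge1$ gives
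$$\int|W(s,y)|\,dy\le C(1+s)^{-2},\qquad\int|y|\,|W(s,y)|\,dy\le C(1+s)^{-3/2}.\tag{2.10}$$
Each $W(s,\cdot)$ is analytic and not identically zero, so $W\ne0$ a.e. Also $\int W(s,y)\,dy=0$. Since $p_s*\chi'''=2\,\partial_s(p_s*\chi')$,
$$-\int_0^\infty\!\!\int\operatorname{sgn}(y)\,W\,dy\,ds=2\int_0^\infty(p_s*\chi''')(0)\,ds=-4\chi'(0)=1 .\tag{2.11}$$

Put $\Lambda=3M\|W\|_1+1$. Then $|\beta_k|$ and $|Q_k(b)|$ are at most $\Lambda-\frac12$. In Steps 1 and 2 we allow the $\beta_k$ to be arbitrary numbers in $[-2\Lambda,2\Lambda]$, with $P_k$ and $Q_k$ defined accordingly.

***Step 1: A packet evolves like its charge.***

Write $\|\phi\|_{(t)}=\|\phi\|_1+\sqrt t\,\|\phi'\|_1$. We claim that for every drift $b$,
$$\|S_t^bP_k-Q_k(b)\,p_t\|_{(t)}\le C\sqrt t,\qquad r_k\le t\le T.\tag{2.12}$$

Let $r=r_k$. For $0\le s\le t/2$, (L1) and the mean value theorem for $p$ give
$$\|G^b(t,\cdot\,;s,y)-p_t\|_{(t)}\le C\Big(\sqrt t+\frac{|y|+\sqrt s}{\sqrt t}\Big).\tag{2.13}$$
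Take $s=0$ and $|y|\le2r$. This shows that the second term of $P_k$ evolves into $\beta_kp_t$, with an error at most $C\sqrt t$.

The first term is $\phi(x)=r^{-2}\chi'''(x/r)$. Put
$$W_r(s,y)=\partial_y(p_s*\phi)(y)=r^{-3}W(s/r^2,y/r),$$
so that $m_k(b)=\iint_D bW_r$. Duhamel's formula reads
$$S_t^b\phi=p_t*\phi+\int_0^t\!\!\int G^b(t,\cdot\,;s,y)\,b(s,y)\,W_r(s,y)\,dy\,ds .$$
We compare this with $m_k(b)p_t$ in the norm $\|\cdot\|_{(t)}$.

- Since $\phi=r^2\partial_x^3[r^{-1}\chi(x/r)]$, we have $\|p_t*\phi\|_{(t)}\le Cr^2t^{-3/2}$.
- By (2.10), $\iint|W_r|\le C$ and $\iint(|y|+\sqrt s)|W_r|\le Cr$. So by (2.13), replacing $G^b$ by $p_t$ on $\{s\le t/2\}$ costs at most $C(\sqrt t+r/\sqrt t)$.
- For $s\ge t/2$ we have $\|W_r(s,\cdot)\|_1\le Cr^2s^{-2}$. Also $\|G^b(t,\cdot\,;s,y)\|_{(t)}\le C\sqrt{t/(t-s)}$ for $s<t$. So the times $s\ge t/2$ contribute at most $Cr^2/t$, both to the Duhamel integral and to $m_k(b)p_t$.

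For $t\ge r$ each error is at most $C\sqrt t$. This proves (2.12).

***Step 2: The incentives at scale $r_k$.***

Let $g$ carry the chain, with $\|g_1\|_\infty,\|g_2\|_\infty\le L+1$. Let $k\ge N$, $i=o(k)$ and $j=o(k+1)$. In the variables $(t,x)=(r_k^2s,r_ky)$, we claim that
$$A_k^{-1}r_k^3\,\partial_xS^b_tg_i=W(s,y)+o(1),\tag{2.14}$$
$$A_{k+1}^{-1}r_k^2\,\partial_xS^b_tg_j=Q_{k+1}(b)\,p_s'(y)+o(1).\tag{2.15}$$
Here $o(1)$ tends to $0$ in $L^1_{\rm loc}((0,\infty)\times\mathbb R)$ as $k\to\infty$. The convergence is uniform in $b$, $g$, $N\le k$ and the numbers $\beta_l$.

Restrict $(s,y)$ to a compact set, on which the constants may depend. Up to additive constants, $g_i-A_kP_k$ and $g_j-A_{k+1}P_{k+1}$ each consist of two parts.

The first part is a sum of packets of levels at least $k+2$. By (2.4) and (2.6), it contributes at most $Cr_k^{-2}A_{k+1}^3$ to the gradient.

The second part is bounded uniformly and vanishes on $\{|x|<r_{k-1}\}$. Since $r_{k-1}/r_k=r_k^{-2/3}$, (L1) bounds its contribution by $Cr_k^{-1}\exp(-c\,r_k^{-4/3})$. This is $o(A_{k+1})$, because $\log(1/A_{k+1})=(k+1)3^{k+1}\log2$. So both parts are negligible in (2.14) and (2.15).

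It remains to treat the leading packets. By (L1) and (2.4), $r_k^3\,\partial_xS_t^bP_k=W+O(r_k)$, which gives (2.14).

For large $k$ we have $r_{k+1}\le t\le T$. Then (2.12) gives
$$\int|\partial_xS_t^bP_{k+1}-Q_{k+1}(b)\,p_t'|\,dx\le C .$$
After multiplication by $r_k^2$, the error has norm $O(r_k)$ in $L^1(dy)$. Since $r_k^2p_t'(x)=p_s'(y)$, this gives (2.15).

***Step 3: In equilibrium, the sign passes from one level to the next.***

Let $g$ be as in Step 2, let $\alpha\in\mathcal E(g)$, and let $e\in\{-1,1\}$. Suppose that $\beta_k$ has the value (2.3); the other $\beta_l$ remain arbitrary. We claim that there is $N_0$ such that, for $k\ge N_0$,
$$e\,Q_{k+1}(b_\alpha)\ge\tfrac18\quad\Longrightarrow\quad e\,Q_k(b_\alpha)\ge\tfrac18 .\tag{2.16}$$

Assume the left-hand inequality. We have $W\ne0$ a.e. and $\operatorname{sgn}p_s'(y)=-\operatorname{sgn}y$. So (2.2), (2.14) and (2.15) show that, in the variables $(s,y)$,
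$$\alpha^i-c_i\operatorname{sgn}W\to0,\qquad \alpha^j+e\,c_j\operatorname{sgn}y\to0$$
locally in measure as $k\to\infty$, with the uniformity of Step 2. These functions are bounded and $W$ is integrable. By (2.11),
$$m_k(b_\alpha)=m_k(F)+c_i\|W\|_1+e\,c_j+o(1).$$
By (2.3), therefore,
$$Q_k(b_\alpha)=e\,c_j+\tfrac{(-1)^k}{4}+o(1).\tag{2.17}$$
As $c_j\ge\frac12$, this proves (2.16).

***Step 4: Shooting from a deep level.***

Now let $g$, $\Sigma$ and $q$ be as in the proposition. Fix a large integer $n>\max_aN_a$. For $\lambda\in[-1,1]^\Sigma$, obtain $g^{n,\lambda}$ from $g$ by replacing $\beta_n$ with $\beta_n+\Lambda\lambda_a$ in the chain at each site $a$. Then
$$\|g^{n,\lambda}-g\|_\infty\le Cr_n^{\,n-1}\le1.$$

For $(\alpha,\lambda)\in\mathbb A\times[-1,1]^\Sigma$ put
$$w^i=\partial_xS_t^{b_\alpha}g_i^{n,\lambda},\qquad d_a=q_a(\alpha)-\mathbf Q_a(\alpha).$$
Let $\Psi(\alpha,\lambda)$ be the set of $(\tilde\alpha,\tilde\lambda)\in\mathbb A\times[-1,1]^\Sigma$ such that
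$$\tilde\alpha^iw^i=c_i|w^i|\ \text{ a.e. for }i=1,2,\qquad \tilde\lambda_ad_a=|d_a|\ \text{ for }a\in\Sigma .$$
This set is nonempty and convex, and $\Psi$ has a closed graph by (L2). The Kakutani–Fan–Glicksberg theorem [14] gives a fixed point $(\alpha,\lambda)$. By Proposition 2.1, $\alpha\in\mathcal E(g^{n,\lambda})$.

Suppose that $d_a\neq0$ for some $a$, and let $e=\operatorname{sgn}d_a$. Then $\lambda_a=e$. So the modified charge at level $n$ of this chain, multiplied by $e$, is at least $\Lambda-(\Lambda-\frac12)=\frac12$. Applying (2.16) for $k=n-1,\dots,N_a$ gives
$$e\,\mathbf Q_a(\alpha)\ge\tfrac18\ge e\,q_a(\alpha).$$
This contradicts $e\,d_a>0$. Hence $\mathbf Q(\alpha)=q(\alpha)$.

Finally, let $n\to\infty$ and take a cluster point of these $\alpha$. It belongs to $\mathcal E(g)$ by Proposition 2.1(ii). It satisfies $\mathbf Q=q$ by continuity. ∎

#### 2.4.4. Proof of Proposition 2.3

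***Step 1: Choice of $\delta$.***

For each of the finitely many maps $e:\mathcal J\to\{-1,1\}$, fix $\zeta_e\in C_c^\infty(\mathbb R)$ with $\zeta_e'=e(J)$ on each $J\in\mathcal J$. By (2.8) and (L1),
$$\|\partial_xS^b_{t,s}\zeta_e-\zeta_e'\|_\infty\le C_{\mathcal J}\sqrt{t-s}.$$
Choose $\delta\in(0,\frac12)$ with $C_{\mathcal J}\sqrt{2\delta}<1$. Then for every drift $b$,
$$e(J)\,\partial_xS^b_{t,s}\zeta_e>0\ \text{ on }J\qquad\text{whenever }0<t-s\le2\delta .\tag{2.18}$$

***Step 2: One drift.***

Fix $b$ and $\sigma$. We claim that some $\phi\in C_c^\infty(O)$ satisfies $\sigma\,\partial_xS_t^b\phi>0$ on $K$.

Suppose not. Then the functions $\sigma\,\partial_xS_t^b\phi$ form a subspace of $C(K)$ that misses the open cone of positive functions. By the Hahn–Banach theorem, a probability measure $\mu$ on $K$ annihilates this subspace. For $s>-1$ put
$$\psi(s,y)=\int_{K\cap\{t>s\}}\widehat G^b(s,y;t,x)\,\sigma(t,x)\,\mu(dt,dx).$$
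The function $\psi$ solves (2.7) off $K$. By (L1), it is bounded at any positive distance from $K$, and it tends to $0$ as $|y|\to\infty$.

By (2.8), $\int\psi(0,y)\phi'(y)\,dy=0$ for all $\phi\in C_c^\infty(O)$. So $\psi(0,\cdot)$ is constant on $O$. By (L3) it is constant on $\mathbb R$, hence zero.

Apply (L4) on a half-line lying strictly to the right of $\bigcup\mathcal J$. It shows that $\psi(s,\cdot)$ vanishes there for all $s\in[0,T]$. A second use of (L3) gives
$$\psi(s,\cdot)\equiv0\qquad\text{for every }s\in(0,T)\setminus\textstyle\bigcup\mathcal I .$$

Let $I$ be the last interval of $\mathcal I$ with $\mu(I\times\mathbb R)>0$. Let $e(J)$ be the value of $\sigma$ on $I\times J$. Choose $s>0$ just below $\min I$, after all earlier intervals, with $\max I-s\le2\delta$. By (2.8) and (2.18),
$$0=\int\psi(s,y)\,\zeta_e'(y)\,dy=\int_{K\cap(I\times\mathbb R)}\sigma\,\partial_xS^b_{t,s}\zeta_e\,d\mu>0 .$$
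This contradiction proves the claim.

***Step 3: Point masses, and all drifts at once.***

For small $\theta>0$ and $(t,x)\in K$, we have $G^b(t,\cdot\,;0,a)=S^b_{t,\theta}G^b(\theta,\cdot\,;0,a)$. By (L1),
$$\|G^b(\theta,\cdot\,;0,a)-p_\theta(\cdot-a)\|_1\le C\sqrt\theta .\tag{2.19}$$
Take $\theta=|a-a'|$ and use (2.6). For $a'$ close to $a$ we obtain
$$\sup_K|\partial_xG^b(\cdot\,;0,a)-\partial_xG^b(\cdot\,;0,a')|\le C_K|a-a'|^{1/2}.$$
So we may replace $\phi$ in Step 2 by a Riemann sum with nodes in $O'$. That is, for each $\alpha\in\mathbb A$ there is a finite linear combination $\nu$ of point masses in $O'$ with $\sigma\,\partial_xS_t^{b_\alpha}\nu>0$ on $K$.

By (L2), the same $\nu$ works in a neighbourhood of $\alpha$. Cover $\mathbb A$ by finitely many such neighbourhoods, and combine the corresponding measures with a subordinate partition of unity. The resulting coefficients $q_a^\sigma(\alpha)$ are continuous. The left side of (2.5) is then positive and continuous on the compact set $K\times\mathbb A$.

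Let $\Sigma$ be the set of all nodes used for the finitely many patterns, giving coefficient zero to unused nodes. Multiplying all coefficients by a small positive constant completes the proof. ∎

#### 2.4.5. Proof of Theorem 2.4

For use in Corollary 2.5, we allow a bounded Lipschitz background pair $g^0$ that is constant on $O$. We prove the conclusion for each player $i$ with $g_i^0\equiv0$. The theorem is the case $g^0=0$.

Apply Proposition 2.3 with two disjoint dense subsets of $O$. This gives disjoint finite sets $\Sigma_1,\Sigma_2$, maps $q^{i,\sigma}$, and a common $\gamma>0$. At each $a\in\Sigma_i$ place a chain with first level $N$ and first owner $i$. Let $g$ be the sum of $g^0$ and these chains.

For large $N$ the bases are disjoint and contained in $O$, and Proposition 2.2 applies. Also $\|g-g^0\|_\infty\to0$ as $N\to\infty$.

Let $P_{a,N}$ be the first packet at $a$. Take $\theta=r_N$ in (2.12) and (2.19). For all $\alpha\in\mathbb A$,
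$$\big\|S_\theta^{b_\alpha}P_{a,N}-\mathbf Q_a(\alpha)\,G^{b_\alpha}(\theta,\cdot\,;0,a)\big\|_1\le C\sqrt{r_N}.$$
By (2.4), the deeper packets of a chain have total $L^1$ norm at most $CA_N^3$. So if $g_i^0\equiv0$, then (2.6) gives, on $K$,
$$\Big|A_N^{-1}\partial_xS_t^{b_\alpha}g_i-\sum_{a\in\Sigma_i}\mathbf Q_a(\alpha)\,\partial_xG^{b_\alpha}(\cdot\,;0,a)\Big|\le C'\big(\sqrt{r_N}+A_N^2\big).\tag{2.20}$$
The constant $C'$ does not depend on $N$ or $\alpha$. Fix $N$ so large that the right side is less than $\gamma$. The game is now fixed.

Given patterns $(\sigma^1,\sigma^2)$, apply Proposition 2.2 with $q_a=q_a^{i,\sigma^i}$ for $a\in\Sigma_i$. For the resulting $\alpha\in\mathcal E(g)$, (2.5) and (2.20) give $\sigma^i\,\partial_xS_t^{b_\alpha}g_i>0$ on $K$. By (2.2), $\alpha^i=c_i\sigma^i$ a.e. on $K$. This equilibrium is strict and bang-bang by Proposition 2.1(iii). ∎

#### 2.4.6. Proof of Corollary 2.5

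(i) For $\ell>0$ put $D_\ell=(0,T)\times[-\ell,\ell]$. Choose $\ell$ so large that two elements of $\mathbb A$ are within distance $\varepsilon/2$ whenever they agree on $D_\ell$ outside a set of measure $1/\ell$. This is possible because $\mathbb A$ is weak-∗ compact.

Consider the bang-bang pairs that are constant on the rectangles of some finite product partition of $D_\ell$. They are dense in $\mathbb A$, as one sees by approximating with step functions and then oscillating rapidly between extreme values. Choose a finite $\varepsilon/2$-net of such pairs, and a common partition for them.

Shrink the space intervals of the partition slightly to obtain $\mathcal J$. Then subdivide the time intervals into pieces shorter than $\delta(\mathcal J,M,T)$, and shrink these slightly to obtain $\mathcal I$. This gives a thin grid with $|D_\ell\setminus K|<1/\ell$, and each element of the net is constant on each cell.

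By Theorem 2.4, there is one game that has, for every element of the net, an equilibrium agreeing with it on $K$. This proves (i).

(ii) Choose a bounded Lipschitz $g_1^0$ that is constant on some interval $O$ and satisfies $\|g_1^0-\varphi\|_\infty<\varepsilon/4$. Put $g_2^0=0$. Repeat (i), using the version of Theorem 2.4 proved in Subsection 2.4.5. We obtain a game with $\|g_1-\varphi\|_\infty<\varepsilon/2$ in which the second components of the equilibria form an arbitrarily fine net in the feedbacks of $\pi_2$.

In an equilibrium $\alpha$, the payoff of $\pi_1$ is $R_{g_1}(\alpha^2)$. Moreover $|R_{g_1}-R_\varphi|<\varepsilon/2$, and $R_\varphi$ is uniformly continuous. The claim follows. ∎

#### 2.4.7. Proof of Theorem 2.6

Choose chains with strictly increasing first levels $N_1<N_2<\cdots$, whose bases are disjoint and lie in one compact subset of $O$. Let $h$ be their sum. At most $k$ of these chains contain a packet of level $k$. So (2.4) gives
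$$\|h\|_{C^m}\le C_m\sum_{k\ge N_1}k\,r_k^{\,k-2-m}.$$
This is finite for every $m$, and it tends to $0$ as $N_1\to\infty$. Take $N_1$ large. Then $g=g^0+h$ carries all the chains, and Proposition 2.2 applies to any finite number of them.

***Step 1: Dimension.***

Suppose that $\dim\mathcal E(g)<m$, and let $\Sigma$ consist of $m$ of the sites. A continuous map into $\mathbb R^m$ from a compact metric space of dimension less than $m$ is a uniform limit of continuous maps that omit $0$ [11, Theorem VI.1]. So there is a continuous $\mathbf Q':\mathcal E(g)\to\mathbb R^\Sigma\setminus\{0\}$ with $|\mathbf Q-\mathbf Q'|\le\frac18$.

By Tietze's theorem, $\mathbf Q-\mathbf Q'$ extends to a continuous map $q:\mathbb A\to[-\frac18,\frac18]^\Sigma$. Proposition 2.2 then gives $\alpha\in\mathcal E(g)$ with $\mathbf Q'(\alpha)=0$, a contradiction. Together with Proposition 2.1(iii), this proves (i).

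***Step 2: The scheme as a pair of linear equations.***

The generators $H_i^n$ are bounded and Lipschitz in $z$. So the system
$$\partial_t\eta^i=\tfrac12\partial_{xx}\eta^i+H_i^n(T-t,x,\partial_x\eta^1,\partial_x\eta^2),\qquad\eta^i(0,\cdot)=g_i,$$
has a solution by Picard iteration. By the Itô–Krylov formula and uniqueness for Lipschitz BSDEs, this solution is $(\eta^{1,n},\eta^{2,n})$.

Since $|H_i^n|\le M|z_i|$, each $\eta^{i,n}$ solves (2.1) for some drift. By (2.6), the gradients are bounded uniformly in $n$, so the truncations $\Phi_n$ are inactive for large $n$. For such $n$, and with $j=3-i$,
$$\eta^{i,n}=S_t^{b^{i,n}}g_i,\qquad b^{i,n}=F+c_i\operatorname{sgn}(\partial_x\eta^{i,n})+\xi_j(n\,\partial_x\eta^{j,n}).$$
Here $\xi_1=\bar u^1-\frac12$ and $\xi_2=\bar v^1$. These functions are continuous, and $\xi_j(z)=c_j\operatorname{sgn}z$ for $|z|\ge1$.

***Step 3: Oscillation.***

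Consider the first chain, and put $Q_k^n=Q_k(b^{o(k),n})$. Take $n=1/A_\kappa$, which is an integer, with $\kappa$ large.

The estimates (2.14) and (2.15) hold for arbitrary drifts. So, with $i=o(k)$ and $j=o(k+1)$, the term $c_i\operatorname{sgn}(\partial_x\eta^{i,n})$ contributes $c_i\|W\|_1+o(1)$ to $m_k(b^{i,n})$, as before. For the opponent, at scale $r_k$,
$$n\,\partial_x\eta^{j,n}=\frac{A_{k+1}}{A_\kappa\,r_k^2}\,\big(Q^n_{k+1}\,p_s'(y)+o(1)\big).$$

For $k<\kappa$ the prefactor is at least $r_k^{-2}$. If $eQ^n_{k+1}\ge\frac18$, it follows that $\xi_j(n\,\partial_x\eta^{j,n})+e\,c_j\operatorname{sgn}y\to0$ locally in measure as $k\to\infty$, uniformly in $\kappa>k$. Thus (2.17) holds for $Q_k^n$. Provided $N_1$ was chosen large enough, the numbers $Q_k^n$ therefore satisfy (2.16) for $N_1\le k<\kappa$.

For $k=\kappa$ the prefactor is $r_\kappa^{2\kappa+1}$, which tends to $0$. So $\xi_j(n\,\partial_x\eta^{j,n})-\xi_j(0)\to0$ locally in measure. Since $\int W\,dy=0$, we get
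$$Q^n_\kappa=\tfrac{(-1)^\kappa}4+o(1).$$
Descending the levels yields
$$(-1)^\kappa Q^n_{N_1}\ge\tfrac18\qquad\text{for }n=1/A_\kappa\text{ and all large }\kappa.\tag{2.21}$$

Suppose that both sequences $\eta^{i,n}$ converge pointwise on $D$. By (L2), their gradients converge locally uniformly, and each limit has the form $S^b_tg_i$ for some drift $b$. By Lemma 2.7, the limit gradients are nonzero a.e. Hence $b^{i,n}$ converges a.e., and so $Q^n_{N_1}$ converges. This contradicts (2.21) and proves (ii).

The last assertion holds because a bounded Lipschitz pair can be made constant on a short interval by a uniformly small change. ∎

## 3. Generalizations

**(i) Other control sets and noise levels.** Let $U$ and $V$ be any nondegenerate compact intervals. Take $c_1,c_2$ to be their half-lengths, absorb their midpoints into $F$, and put $c_*=\min(c_1,c_2)$. Replace $\frac14$ in (2.3) by $c_*/2$ and the threshold $\frac18$ by $c_*/4$, and enlarge $M$ and $\Lambda$ accordingly. The proofs of Theorem 2.4, Corollary 2.5 and Theorem 2.6(i) are then unchanged. By rescaling $x$, these results also hold for every constant positive noise intensity, however large.

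**(ii) Higher dimension.** Take $f=0$, a state in $\mathbb R^d$, control sets $U^d$ and $V^d$, and payoffs $\sum_lg_i(x_l)$, with $g$ as in Theorem 2.6. In each coordinate use any element of $\mathcal E(g)$. The identity (2.9), applied to the sum of the one-dimensional value functions, shows that the result is a strict Markovian NEP. So infinite-dimensional families of such equilibria occur in every dimension.

**(iii) Limits of the phenomenon.** Suppose that both payoffs are nonconstant and that one of them, say $g_j$, is monotone. By (2.8) and Lemma 2.7, $\alpha^j$ is the same constant in every Markovian NEP. The other value function then solves a fixed scalar equation with a Lipschitz Hamiltonian, so it is unique. By Proposition 2.1(iii), the Markovian NEP is unique. In particular, the hypothesis in Theorem 2.6 that $g^0$ be constant on $O$ cannot simply be dropped.

We have not treated the drifts of linear growth or the variable diffusion coefficients allowed in [9].
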